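\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[inline]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rb}{\mathrm{b}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Boolean entropy and large deviations for non-Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

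\begin{document}

\begin{abstract}
In this article, we study how Boolean entropy depends on the Gaussian matrices from which it was derived. We consider the Symmetric Block model built on a $p\times n$ matrix with i.i.d.\ standardized entries, where $p\to\infty$ and $p/n\to0$. We prove that its singular value distribution satisfies a large deviation principle with speed $pn$ and a good rate function if and only if the entries are sub-Gaussian. For every such entry law, Boolean entropy gives the exact cost of any spectrum of unit variance supported close enough to $\pm1$, once a set of eigenbases of vanishing Haar measure is discarded. Nevertheless, the full rate function is the one given by Boolean entropy only when the entries are Gaussian. We compute the rate function for all sub-Gaussian scale mixtures of Gaussians. For random signs, we compute it on two infinite-dimensional families of spectra. On one of them, where the squared singular values are symmetric about $1$, von Neumann entropy takes the place of Boolean entropy.
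\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Background}
\noindent\textbf{Boolean entropy.} Shannon's entropy governs the large deviations of empirical measures, and Voiculescu's free entropy governs those of the spectrum of a Gaussian Hermitian matrix \cite{BAG}. For Boolean independence \cite{SW}, Pan \cite{Pan} proposed the functional
\[
\Gamma(\rho)=\int\log|x|\,d\rho(x).
\]
He found it in the rate functions of two asymptotically Boolean independent ensembles, based on constructions of Lenczewski \cite{Len} and of C\'ebron and Gilliers \cite{CG}. The agreement of these two computations is the main evidence that $\Gamma$ is attached to Boolean independence itself. The functional increases along the Boolean central limit theorem, whose limit is the Rademacher law $\rb=\frac12(\delta_{-1}+\delta_1)$. Analogues of the classical information inequalities and of the entropic central limit theorem have since been proved \cite{CP,Pan2}.

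Both ensembles of \cite{Pan} are Gaussian, and both proofs start from an explicit eigenvalue density. In Lenczewski's model, however, Boolean independence does not require Gaussian entries. This leaves two questions. Is there a large deviation principle for other entries? If so, does it still produce $\Gamma$?

\medskip
\noindent\textbf{Large deviations beyond Gaussian ensembles.} For Wishart matrices of proportional dimensions, the large deviation principle for the spectral measure is due to Hiai and Petz \cite{HP}. Without unitary invariance, such principles are known for entries with tails heavier than Gaussian \cite{BC,Groux} and for sparse matrices \cite{Aug}. In these cases a vanishing fraction of the entries produces the deviation, and the speed is smaller than the number of entries. For dense matrices with general sub-Gaussian entries, and already for random signs, deviations whose speed is the number of entries are much less well understood; see \cite{Gui} and the recent work \cite{Formal}.

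In the regime $p\ll n$, the closest earlier work on non-Gaussian entries that we know is by Fey, van der Hofstad and Klok \cite{FHK}. They treat the extreme eigenvalues of sample covariance matrices, at speed $n$, by combining Cram\'er's theorem with a covering of the sphere. Here we treat the whole spectrum, at speed $pn$, and answer both questions above.

\subsection{Models}
Let $\F=\R$ and $\beta=1$, or $\F=\mathbb C$ and $\beta=2$. Throughout, $\nu$ is a probability measure on $\F$ which is \emph{standardized}:
\[
\int x\,d\nu=0,\qquad \int|x|^2\,d\nu=1,\qquad\text{and}\quad\int x^2\,d\nu=0\ \text{ if }\beta=2.
\]
The standardized Gaussian law is denoted by $\gamma$. We put
\[
\Lambda(\theta)=\log\int e^{\theta|x|^2}d\nu(x),\qquad \Lambda^*(t)=\sup_{\theta\in\R}\{\theta t-\Lambda(\theta)\},
\]
and call $\nu$ \emph{sub-Gaussian} if $\Lambda(\theta)<\infty$ for some $\theta>0$.

We write $\mathcal H_k$ for the self-adjoint $k\times k$ matrices over $\F$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. The normalized trace is $\tr=k^{-1}\Tr$, the empirical spectral measure of $A$ is $\mu_A$, and the $j$-th moment of a measure $\mu$ is $m_j(\mu)$. The space $\M(\R_+)$ of probability measures on $[0,\infty)$ carries the weak topology and the L\'evy metric $d$.

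\medskip
\noindent\textbf{Symmetric Block model.} Let $G$ be a $p\times n$ matrix with i.i.d.\ entries of law $\nu$, and set
\[
T=\frac1{\sqrt n}\begin{pmatrix}0&G\\G^*&0\end{pmatrix},\qquad W=\frac1nGG^*.
\]
All results about these matrices concern the regime
\begin{equation}\label{eq:regime}
p=p_n\to\infty,\qquad p/n\to0,
\end{equation}
with no condition on the rates. (In \cite{Pan} the block has $n-p$ columns. This only changes the normalization and the speed by factors tending to $1$.) For independent sub-Gaussian copies $G_i$, one has $\|n^{-1}G_iG_j^*-\delta_{ij}\Id\|\to0$ in probability. The limiting joint law of the matrices $T_i$ under the normalized trace of the first block is therefore the same as in the Gaussian case, where they are asymptotically Boolean independent \cite{Len}.

For $\mu\in\M(\R_+)$, let $\hat\mu$ be the symmetric measure on $\R$ whose image under $x\mapsto x^2$ is $\mu$. The law of $T$ under the above state is $\hat\mu_W$. Since $\mu\mapsto\hat\mu$ is a homeomorphism onto the symmetric measures, we state everything in terms of $\mu_W$. For complex Gaussian entries, Pan's theorem says that $\mu_W$ satisfies a large deviation principle with speed $pn$ and rate function
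\begin{equation}\label{eq:J}
J(\mu)=\frac\beta2\int\omega\,d\mu,\qquad \omega(t)=t-1-\log t.
\end{equation}
Note that $J(\mu)=-\beta\,\Gamma(\hat\mu)$ when $m_1(\mu)=1$.

\subsection{Main results}
For a probability measure $Q$ on $\F^k$ with finite second moment, let $S(Q)=\int xx^*dQ(x)$ and let $\Cov(Q)$ be its covariance matrix. With $H$ denoting relative entropy, set
\[
h(Q)=\frac1kH(Q\,|\,\nu^{\otimes k}),\qquad \mu_Q=\mu_{\Cov(Q)}.
\]

\begin{definition}
For $\mu\in\M(\R_+)$, we define
\[
I_\nu(\mu)=\sup_{\delta>0}I_\nu^\delta(\mu),\qquad I^\delta_\nu(\mu)=\inf\{h(Q):\ d(\mu_Q,\mu)<\delta\},
\]
where the infimum runs over all dimensions $k\ge1$ and all such $Q$.
\end{definition}

First, we give the large deviation principle.

\begin{theorem}\label{thm:LDP}
If $\nu$ is sub-Gaussian, then in the regime \eqref{eq:regime} the measure $\mu_W$ satisfies a large deviation principle on $\M(\R_+)$ with speed $pn$ and good rate function $I_\nu$. This function is convex and vanishes only at $\delta_1$, that is, when $\hat\mu=\rb$.

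If $\nu$ is not sub-Gaussian, then no large deviation principle with speed $pn$ and a good rate function holds.
\end{theorem}

The second result gives a sense in which Boolean entropy is universal: it measures the probability of the matrix approximations whose eigenvectors are generic. Let $\mathbb U_p$ be the orthogonal group if $\beta=1$ and the unitary group if $\beta=2$.

\begin{theorem}\label{thm:generic}
For every sub-Gaussian $\nu$ there is $\varepsilon>0$ with the following property. Let $M_p\in\mathcal H_p$ be deterministic matrices with $\|M_p-\Id\|\le\varepsilon$, $\tr M_p=1$ and $\mu_{M_p}\to\mu$. Then there are sets $\mathcal U_p\subset\mathbb U_p$, of Haar measure tending to $1$, such that for all nonempty $\mathcal V_p\subset\mathcal U_p$ and all $\delta>0$, the probabilities
\[
P_n=\PP\Big(\inf_{U\in\mathcal V_p}\frac1p\|W-UM_pU^*\|_1\le\delta\Big)
\]
satisfy, in the regime \eqref{eq:regime},
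\[
\beta\,\Gamma(\hat\mu)\le\liminf_{n\to\infty}\frac{\log P_n}{pn}\le\limsup_{n\to\infty}\frac{\log P_n}{pn}\le\beta\,\Gamma(\hat\mu)+\delta.
\]
In particular, $I_\nu(\mu)\le J(\mu)$ for every $\mu$ with mean $1$ supported in $[1-\varepsilon,1+\varepsilon]$.
\end{theorem}

The discarded eigenbases cannot be put back. We call $\mu$ \emph{symmetric about $1$} if it is invariant under $t\mapsto2-t$.

\begin{theorem}\label{thm:rigid}
Let $\nu\ne\gamma$ be sub-Gaussian. There is $\varepsilon>0$ such that $I_\nu(\mu)<J(\mu)$ for every $\mu\neq\delta_1$ which is symmetric about $1$ and supported in $[1-\varepsilon,1+\varepsilon]$.
\end{theorem}

Thus the rate function \eqref{eq:J} characterizes Gaussian entries, and matching any finite number of moments does not restore it. We next compute what replaces it in two cases.

\begin{theorem}\label{thm:mixture}
Let $\nu$ be the law of $\sqrt s\,g$, where $g$ has law $\gamma$ and $s\ge0$ is an independent bounded random variable with mean $1$. Then
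\[
I_\nu(\mu)=\int\Lambda^*(t)\,d\mu(t)\qquad\text{for all }\mu\in\M(\R_+).
\]
\end{theorem}

These laws are exactly the sub-Gaussian scale mixtures of Gaussians. The choice $s=1$ gives $I_\gamma=J$, and so recovers Pan's theorem without an eigenvalue density. For random signs the rate function is no longer linear. Put
\[
\phi(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r),\qquad |r|\le1.
\]

\begin{theorem}\label{thm:sign}
Let $\beta=1$ and $\nu=\rb$.
\begin{enumerate}[leftmargin=20pt,label=(\alph*)]
\item If $m_1(\mu)\le1$, then $I_\rb(\mu)\le\log2$. Otherwise $I_\rb(\mu)=+\infty$.
\item If $\mu$ is symmetric about $1$, then $\displaystyle I_\rb(\mu)=\frac12\int t\log t\,d\mu(t)$.
\item If $\mu$ is supported in $[0,1]$, then $\displaystyle I_\rb(\mu)=\int\phi(\sqrt{1-t})\,d\mu(t)$.
\end{enumerate}
\end{theorem}

For $\mu=\mu_W$, the integral in (b) equals $\log p$ minus the von Neumann entropy of the density matrix $W/p$. The proof also gives the probability of a gap in the spectrum.

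\begin{corollary}\label{cor:gap}
Let $\beta=1$, $\nu=\rb$ and $0<r<1$. In the regime \eqref{eq:regime},
\[
\lim_{n\to\infty}\frac1{pn}\log\PP\big(W\text{ has no eigenvalue in }(1-r,1+r)\big)=-\frac12\phi(r).
\]
\end{corollary}

\begin{remark}
Some restriction on the spectrum is necessary in Theorem \ref{thm:generic}. For random signs every positive probability is at least $2^{-pn}$, while $\Gamma(\hat\mu)$ is unbounded below on measures with mean $1$. We do not obtain a closed formula for $I_\nu$ in general, nor for $I_\rb$ outside the two families above.
\end{remark}

\begin{remark}
At a fixed precision there are only $e^{O(p^2)}$ eigenbases, which is negligible at speed $pn$. The cheapest basis therefore decides the rate, however small its Haar measure. This explains how Theorems \ref{thm:generic} and \ref{thm:rigid} coexist. Both have antecedents in statistical physics. A Gaussian form of the entropy for generic couplings underlies the adaptive TAP approximation \cite{OW}, and corrections due to pairs of spins appear in the expansions of \cite{SM}.
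\end{remark}

\noindent\textbf{Organization of the paper.} Section 2 proves Theorem \ref{thm:LDP}. Section 3 compares $I_\nu$ with Boolean entropy and proves Theorems \ref{thm:generic} and \ref{thm:rigid}. Section 4 contains the explicit computations. The standard results that we use are stated in Appendix \ref{app}.

\section{LDP for the Symmetric Block model with general entries}
\subsection{Two lemmas}
Neither lemma requires $\nu$ to be sub-Gaussian.

\begin{lemma}\label{lem:I}
The function $I_\nu$ is lower semicontinuous and convex, and $I_\nu(\mu_Q)\le h(Q)$. Moreover:
\begin{enumerate}[leftmargin=20pt,label=(\alph*)]
\item If $r\mapsto\mu_r$ is continuous on an interval and $m$ is a probability measure on that interval, then $I_\nu(\int\mu_r\,dm(r))\le\int I_\nu(\mu_r)\,dm(r)$.
\item If $I_\nu(\mu)<\infty$, there are laws $Q_j$ such that $h(Q_j)\to I_\nu(\mu)$, $\mu_{Q_j}\to\mu$ and $\mu_{S(Q_j)}\to\mu$.
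\end{enumerate}
\end{lemma}

\begin{proof}
Lower semicontinuity and $I_\nu(\mu_Q)\le h(Q)$ follow from the definition. If $Q$ and $Q'$ live in dimensions $k$ and $k'$, then $Q''=Q^{\otimes k'}\otimes Q'^{\otimes k}$ satisfies $h(Q'')=\frac12(h(Q)+h(Q'))$ and $\mu_{Q''}=\frac12(\mu_Q+\mu_{Q'})$. So $I_\nu$ is midpoint convex, and hence convex by lower semicontinuity.

For (a), apply convexity to $N^{-1}\sum_{i\le N}\mu_{r_i}$ with $r_i$ i.i.d.\ of law $m$. Then use the law of large numbers and lower semicontinuity.

For (b), the definition gives a sequence with the first two properties. Tensor powers change neither $h(Q_j)$ nor $\mu_{Q_j}$, so we may assume that the dimensions tend to infinity. The third property then follows from \eqref{eq:levy}, because $S(Q_j)-\Cov(Q_j)$ has rank at most one.
\end{proof}

\begin{lemma}\label{lem:LLN}
Suppose that the columns of $G$ are independent copies of a square-integrable vector $x\in\F^p$ of law $Q$. Let $x'\in\F^p$ be a bounded measurable function of $x$. Then
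\[
\E\|W-S(Q)\|_1\le2\,\E\big[|x-x'|(|x|+|x'|)\big]+\Big(\frac pn\,\E|x'|^4\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $W'$ be built from the modified columns. Since $\|xx^*-x'x'^*\|_1\le|x-x'|(|x|+|x'|)$, the first term bounds $\E\|W-W'\|_1+\|\E W-\E W'\|_1$. By independence, $\E\|W'-\E W'\|_2^2\le n^{-1}\E|x'|^4$. Finally, $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_2$.
\end{proof}

\subsection{Proving Theorem \ref{thm:LDP}}
\begin{proof}
In Steps 1, 2 and 4 we assume that $\Lambda(c)<\infty$ for some $c>0$.

\medskip
\noindent\textbf{Step 1: Exponential tightness.} We have $m_1(\mu_W)=\tr W=(pn)^{-1}\sum_{i,j}|G_{ij}|^2$. Markov's inequality gives
\begin{equation}\label{eq:tight}
\PP(\tr W>K)\le e^{-pn(cK-\Lambda(c))},
\end{equation}
and the set $\{m_1\le K\}$ is compact in $\M(\R_+)$.

\medskip
\noindent\textbf{Step 2: Upper bound.} Fix $\mu$, $\delta>0$ and $K>0$. By \eqref{eq:net}, the set $\{A\in\mathcal H_p:\|A\|_1\le Kp\}$ is covered by at most $(1+4K/\delta^2)^{p^2}$ closed trace-norm balls of radius $\delta^2p/2$. Let $B$ be one of them. Assume that $\PP(W\in B)>0$ and that $B$ contains a matrix $A$ with $d(\mu_A,\mu)<\delta$.

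We use Csisz\'ar's conditioning argument \cite{Csi}. Let $\mathbb Q$ be the law of $G$ given $W\in B$. Since $W$ is invariant under permutations of the columns, they all have the same law $Q$ under $\mathbb Q$. By \eqref{eq:super},
\[
-\log\PP(W\in B)=H(\mathbb Q\,|\,\nu^{\otimes pn})\ge pn\,h(Q).
\]
As $B$ is compact and convex, $S(Q)=\E_{\mathbb Q}W$ belongs to $B$. By \eqref{eq:levy}, $d(\mu_Q,\mu)<2\delta+1/p$. Hence $h(Q)\ge I_\nu^{3\delta}(\mu)$ as soon as $p>1/\delta$. Summing over the balls, we obtain
\[
\PP(d(\mu_W,\mu)<\delta)\le(1+4K/\delta^2)^{p^2}e^{-pnI_\nu^{3\delta}(\mu)}+\PP(\tr W>K).
\]
Recall that $p^2=o(pn)$. Letting $n\to\infty$, then $K\to\infty$ and then $\delta\to0$ gives
\begin{equation}\label{eq:upper}
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1{pn}\log\PP(d(\mu_W,\mu)<\delta)\le-I_\nu(\mu).
\end{equation}

\medskip
\noindent\textbf{Step 3: Lower bound.} Let $Q$ be a square-integrable law on $\F^k$ with $h(Q)<\infty$ and $d(\mu_Q,\mu)<\delta$. Put $l=\lfloor p/k\rfloor$ and $Q_p=Q^{\otimes l}\otimes\nu^{\otimes(p-lk)}$. Then $h(Q_p)\to h(Q)$, and $\mu_{S(Q_p)}\to\mu_Q$ by \eqref{eq:levy}.

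Let the columns of $G$ be i.i.d.\ of law $Q_p$, and apply Lemma \ref{lem:LLN} with $x_i'=x_i\mathbf 1_{|x_i|\le R}$. The coordinates of $x$ have laws in a fixed finite set of square-integrable laws. By the Cauchy--Schwarz inequality,
\[
\frac1p\E\|W-S(Q_p)\|_1\le\eta(R)+R^2\sqrt{p/n},
\]
where $\eta(R)$ does not depend on $p$ and tends to $0$ as $R\to\infty$. So the event $\{d(\mu_W,\mu)<\delta\}$ has probability tending to $1$ under $Q_p^{\otimes n}$. Applying \eqref{eq:change} and optimizing over $Q$, we find for the original law that
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac1{pn}\log\PP(d(\mu_W,\mu)<\delta)\ge-I^\delta_\nu(\mu)\ge-I_\nu(\mu).
\end{equation}
For sub-Gaussian $\nu$, the estimates \eqref{eq:tight}, \eqref{eq:upper} and \eqref{eq:lower} prove the large deviation principle with good rate function $I_\nu$.

\medskip
\noindent\textbf{Step 4: The minimizer.} Taking $Q=\nu$ gives $I_\nu(\delta_1)=0$. Conversely, let $Q$ be a law on $\F^k$, and couple $x\sim Q$ with $y\sim\nu^{\otimes k}$ as in \eqref{eq:marton}. For $R>0$,
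\[
|x_i-y_i|^2\le4R\,\mathbf 1_{x_i\ne y_i}+2(|x_i|^2-R)_++2(|y_i|^2-R)_+.
\]
We bound the last two terms by \eqref{eq:DV} and obtain
\[
\frac1k\E|x-y|^2\le4R\sqrt{h(Q)}+\frac2c\,h(Q)+\frac4c\log\int e^{c(|z|^2-R)_+}d\nu(z).
\]
The last term tends to $0$ as $R\to\infty$. Hence $k^{-1}\E|x-y|^2\to0$ as $h(Q)\to0$, uniformly in $k$. The same then holds for $k^{-1}\|S(Q)-\Id\|_1\le k^{-1}\E[|x-y|(|x|+|y|)]$. By Lemma \ref{lem:I}(b), $I_\nu(\mu)=0$ forces $\mu=\delta_1$.

\medskip
\noindent\textbf{Step 5: Necessity of the tail condition.} Suppose that $\nu$ is not sub-Gaussian. Then there are $R_j\to\infty$ and $\eta_j\to0$ with $\nu(|x|>R_j)\ge e^{-\eta_jR_j^2}$. Choose $w_j\in(0,\frac12]$ such that $w_jR_j^2\to\infty$ and $w_j\eta_jR_j^2\to0$, and set
\[
q_j=(1-w_j)\nu+w_j\,\nu\big(\,\cdot\,\big|\,|x|>R_j\big).
\]
Convexity of relative entropy gives $h(q_j)\le w_j\eta_jR_j^2\to0$. For large $j$, the variance $t_j$ of $q_j$ is at least $w_j(1-w_j)\nu(|x|\le2)(R_j-2)^2$, which tends to infinity. Step 3 used no tail condition, so any rate function $I$ at speed $pn$ satisfies $I\le I_\nu$. Then $I(\delta_{t_j})\to0$, and the level set $\{I\le1\}$ is not compact.
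\end{proof}

\section{Link with Boolean entropy}
\subsection{Proving Theorem \ref{thm:generic}}
We write $M=M_p$ and take $\varepsilon\le1/6$, to be reduced below. The constants $c,C>0$ depend only on $\nu$, and $p$ is assumed large.

Let $\sigma$ be the uniform law on the unit sphere of $\F^p$. Let $y=M^{1/2}g$ with $g\sim\gamma^{\otimes p}$. Integration in polar coordinates shows that $y/|y|$ has law $f\sigma$, where
\[
f(u)=(\det M)^{-\beta/2}\,w(u)^{-\beta p/2},\qquad w(u)=u^*M^{-1}u.
\]
Since $\tr M=1$, the law of large numbers gives
\begin{equation}\label{eq:ACG}
w(u)\to1,\qquad u^*Mu\to m_2(\mu)\qquad\text{in probability under }f\sigma.
\end{equation}
Note also that $\frac1{2p}\log\det M\to\Gamma(\hat\mu)$.

Let $\pi$ be $\nu^{\otimes p}$ conditioned on $\{\,||x|^2-p|\le p^{3/4}\}$, an event whose probability tends to $1$. Write $u_x=x/|x|$. For $U\in\mathbb U_p$, define
\[
Z_U=\int f(U^*u_x)\,d\pi(x),\qquad dQ_U(x)=\frac{f(U^*u_x)}{Z_U}\,d\pi(x).
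\]
Finally, put $A=\frac\beta2(\Id-M^{-1})$. Then $\|A\|\le2\varepsilon$ and $\Tr AM=0$. The theorem will follow from three estimates on a single column.

\begin{proposition}\label{prop:column}
Let $\varepsilon$ be small enough. There is a sequence $\eta_p\to0$ such that, with probability tending to $1$, a Haar distributed $U$ satisfies
\begin{gather}
p^{-1}\|S(Q_U)-UMU^*\|_1\le\eta_p,\label{eq:col1}\\
h(Q_U)\le-\beta\,\Gamma(\hat\mu)+\eta_p,\label{eq:col2}\\
p^{-1}\log\int e^{x^*UAU^*x}d\nu^{\otimes p}(x)\le\beta\,\Gamma(\hat\mu)+\eta_p.\label{eq:col3}
\end{gather}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Let $\mathcal U_p$ be the set on which \eqref{eq:col1}--\eqref{eq:col3} hold.

For the lower bound, pick $U\in\mathcal V_p$ and let the columns be i.i.d.\ of law $Q_U$. They satisfy $|x|^2\le2p$. By Lemma \ref{lem:LLN} with $x'=x$, and by \eqref{eq:col1},
\[
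p^{-1}\E\|W-UMU^*\|_1\le2\sqrt{p/n}+\eta_p\to0.
\]
The lower bound now follows from \eqref{eq:change} and \eqref{eq:col2}.

For the upper bound, take a maximal $\delta p$-separated subset of $\{UMU^*:U\in\mathcal V_p\}$ for the trace norm. By \eqref{eq:net} it has at most $(1+2/\delta)^{p^2}$ points. On the event defining $P_n$, one of them satisfies $\|W-UMU^*\|_1\le3\delta p$, and then $\Tr(UAU^*W)\ge-3\delta p\|A\|\ge-\delta p$. The quantity $n\Tr(UAU^*W)$ is the sum of $x^*UAU^*x$ over the columns $x$ of $G$. Markov's inequality and \eqref{eq:col3} therefore give
\[
P_n\le(1+2/\delta)^{p^2}\exp\big(pn(\beta\,\Gamma(\hat\mu)+\eta_p+\delta)\big).
\]

For the last assertion, take as eigenvalues of $M_p$ the averages of the quantile function of $\mu$ over the intervals $[(i-1)/p,i/p]$. Then compare the lower bound just proved with \eqref{eq:upper}, using \eqref{eq:levy}.
\end{proof}

The proposition rests on a second moment computation. This method was used in \cite{BS} for the free energy of orthogonally invariant Ising spin glasses at high temperature. We also need the covariance matrix of the Gibbs measure, and we obtain it by comparison with the spherical model. We write $\E_U$ for the Haar average. The proof of the following lemma comes after that of the proposition.

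\begin{lemma}\label{lem:second}
Let $\tilde S_U=p\int u_xu_x^*\,dQ_U(x)$. If $\varepsilon$ is small enough, then
\[
\E_U[Z_U^2]\to1,\qquad \E_U\big[Z_U^2\tr\tilde S_U^2\big]\to m_2(\mu).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:column}]
For fixed $x$, the vector $U^*u_x$ has law $\sigma$. So for every bounded measurable $F$,
\begin{equation}\label{eq:first}
\E_U\Big[Z_U\int F(U^*u_x)\,dQ_U(x)\Big]=\int Ff\,d\sigma.
\end{equation}
In particular $\E_UZ_U=1$, and Lemma \ref{lem:second} gives $Z_U\to1$ in $L^2$. Apply \eqref{eq:first} to $F=|\log w|$ and to $F(u)=|u^*Mu-m_2(\mu)|$. In view of \eqref{eq:ACG},
\begin{equation}\label{eq:onerep}
\int\log w(U^*u_x)\,dQ_U(x)\to0,\qquad \tr(\tilde S_UUMU^*)\to m_2(\mu)
\end{equation}
in probability. Both quantities are bounded.

By the definition of $Q_U$,
\[
h(Q_U)=-\frac\beta{2p}\log\det M-\frac\beta2\int\log w(U^*u_x)\,dQ_U(x)-\frac1p\log Z_U+o(1).
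\]
This tends to $-\beta\,\Gamma(\hat\mu)$ in probability, which proves \eqref{eq:col2}.

Next, expand the square and use Lemma \ref{lem:second} and \eqref{eq:onerep}:
\[
\E_U\big[Z_U^2\tr(\tilde S_U-UMU^*)^2\big]\longrightarrow m_2(\mu)-2m_2(\mu)+m_2(\mu)=0.
\]
Hence $p^{-1}\|\tilde S_U-UMU^*\|_1\to0$ in probability. Since $\|S(Q_U)-\tilde S_U\|_1\le p^{3/4}$, we obtain \eqref{eq:col1}.

For \eqref{eq:col3}, let $x\sim\nu^{\otimes p}$. On the sphere, $u^*Au=\frac\beta2(1-w)$ and $|1-w|\le2\varepsilon$. Using $\log w\le w-1$, and then $\Lambda(\theta)\le\theta+C\theta^2$ for small $|\theta|$, we get
\begin{align*}
\E_U\E_x\,e^{x^*UAU^*x}
&=(\det M)^{\beta/2}\int\E_x\,e^{\frac\beta2(|x|^2(1-w)+p\log w)}f\,d\sigma\\
&\le(\det M)^{\beta/2}\int\E_x\,e^{\frac\beta2(|x|^2-p)(1-w)}f\,d\sigma
\le(\det M)^{\beta/2}\int e^{Cp(1-w)^2}f\,d\sigma.
\end{align*}
On the sphere, $\log f$ differs by a constant from
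\begin{equation}\label{eq:L}
L(v)=-\frac{\beta p}2\log\big(1+v^*(M^{-1}-\Id)v\big).
\end{equation}
The first two derivatives of $L$ have norm at most $C\varepsilon p$ on the unit ball. So for small $\varepsilon$, \eqref{eq:BE} applies to the potential $U\mapsto L(Ue_1)$, under whose Gibbs measure $Ue_1$ has law $f\sigma$. The function $w$ is $C\varepsilon$-Lipschitz. With $\bar w=\int wf\,d\sigma$, it follows that
\[
(f\sigma)(|w-\bar w|>t)\le2e^{-cpt^2/\varepsilon^2}.
\]
Now $(1-w)^2\le2(w-\bar w)^2+2(1-\bar w)^2$ and $\bar w\to1$. For small $\varepsilon$ this gives $\int e^{Cp(1-w)^2}f\,d\sigma=e^{o(p)}$. Markov's inequality in $U$ yields \eqref{eq:col3}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
The function $f$ is invariant under multiplication by scalars of modulus one. So for unit vectors $u,u'$, the average $\E_U[f(U^*u)f(U^*u')]$ depends only on $|u^*u'|$. When $|u^*u'|=|\sin\alpha|$, it equals
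\[
\Phi(\alpha)=(\det M)^{-\beta}\int e^{V_\alpha(U)}dU,\qquad V_\alpha(U)=L(Ue_1)+L\big(U(e_1\sin\alpha+e_2\cos\alpha)\big),
\]
with $L$ as in \eqref{eq:L}. We may take this integral over $SO(p)$ or $SU(p)$, because it involves only two columns of $U$.

Along a unit speed geodesic $Ue^{tK}$, the image of a unit vector has velocity and acceleration at most $1$. The bounds on $L$ thus show that the Hessian of $V_\alpha$, the gradient of $\partial_\alpha V_\alpha$ and the function $\partial_\alpha^2V_\alpha$ are all bounded by $C\varepsilon p$. Let $\E_\alpha$ and $\Var_\alpha$ refer to the probability measure proportional to $e^{V_\alpha}dU$. By \eqref{eq:BE},
\[
|(\log\Phi)''(\alpha)|=\big|\E_\alpha[\partial^2_\alpha V_\alpha]+\Var_\alpha(\partial_\alpha V_\alpha)\big|\le C\varepsilon p.
\]
Since $\Phi$ is even, the rescaled function $\Phi_p(z)=\Phi(z/\sqrt p)$ satisfies
\begin{equation}\label{eq:Phi}
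|(\log\Phi_p)'(z)|\le C\varepsilon|z|,\qquad e^{-C\varepsilon z^2}\le\Phi_p(z)/\Phi_p(0)\le e^{C\varepsilon z^2}.
\end{equation}

Put $\zeta=\sqrt p\,\arcsin|u^*u'|$. We consider two laws for the pair $(u,u')$. Under $\E_\pi$ the vectors are independent copies of $u_x$ with $x\sim\pi$. Under $\E_\sigma$ they are independent with law $\sigma$, which is the special case $\nu=\gamma$. By the central limit theorem for $p^{-1/2}\sum_i\bar x_ix_i'$, in both cases $\zeta$ converges in law to the modulus of a variable of law $\gamma$. Moreover $\zeta^2\le C|x^*u'|^2$, and $x^*u'$ is sub-Gaussian uniformly over unit vectors $u'$. So in both cases $\E e^{c_0\zeta^2}\le C$, where $c_0>0$ depends only on $\nu$.

Let $\Psi_p(z)=p\sin^2(z/\sqrt p)\,\Phi_p(z)$. By Fubini's theorem,
\[
\E_U[Z_U^2]=\E_\pi\Phi_p(\zeta),\qquad\E_U\big[Z_U^2\tr\tilde S_U^2\big]=\E_\pi\Psi_p(\zeta).
\]
The spherical counterparts can be computed by rotation invariance. If $y'$ is an independent copy of $y$, then
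\[
\E_\sigma\Phi_p(\zeta)=1,\qquad\E_\sigma\Psi_p(\zeta)=\E\frac{p\,|y^*y'|^2}{|y|^2|y'|^2}\longrightarrow m_2(\mu).
\]
For the limit, note that $p^{-1}|y^*y'|^2$ has mean $\tr M^2$ and is bounded in $L^2$, while $p/|y|^2\to1$ in $L^2$.

The first identity and \eqref{eq:Phi} give $\Phi_p(0)\le C$. So the functions $\Phi_p$ and $\Psi_p$ are Lipschitz on compact sets uniformly in $p$. For small $\varepsilon$ they are also bounded by $Ce^{c_0z^2/2}$. Every subsequence thus has a further subsequence along which they converge locally uniformly. Along it, their expectations under $\E_\pi$ and $\E_\sigma$ have the same limits, by convergence in law and uniform integrability. This proves the lemma.
\end{proof}

\subsection{Proving Theorem \ref{thm:rigid}}
For $r\in[0,1]$, put
\begin{equation}\label{eq:pair}
\mu^{(r)}=\tfrac12(\delta_{1-r}+\delta_{1+r}),\qquad C_r=\begin{pmatrix}1&r\\r&1\end{pmatrix}.
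\end{equation}
Every measure symmetric about $1$ is a mixture of the $\mu^{(r)}$. The functional $J$ is linear, and $J(\mu^{(r)})=-\frac\beta4\log(1-r^2)$. By Lemma \ref{lem:I}(a), it suffices to prove the following.

\begin{proposition}
Let $\nu\ne\gamma$ be sub-Gaussian. For every small enough $r>0$, there is a centered law $Q$ on $\F^2$ with $\Cov(Q)=C_r$ and
\[
H(Q\,|\,\nu^{\otimes2})<-\frac\beta2\log(1-r^2).
\]
\end{proposition}

\begin{proof}
Identify $\F$ with $\R^\beta$, with inner product $\langle x,y\rangle=\Re(\bar xy)$. Both $\nu$ and $\gamma$ have covariance $\beta^{-1}\Id$. Let $\tau=\nu-\gamma$. As $\gamma$ is determined by its moments, there is a smallest $m\ge3$ such that $\kappa=\int x^{\otimes m}d\tau\ne0$. All expansions below are justified by the sub-Gaussian tails.

\medskip
\noindent\textbf{Step 1: Construction of $Q$.} Among the functions $\Re x$, $\Im x$ and $|x|^2-1$, choose a maximal family $\chi=(\chi_i)$ that is linearly independent in $L^2(\nu)$. For small real parameters $\theta$ and $\xi=(\xi_i)$, set
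\[
v(x)=-\frac{\theta^2}{2\beta}(|x|^2-1)+\xi\cdot\chi(x),\qquad K(x,y)=e^{\theta\langle x,y\rangle+v(x)+v(y)}.
\]
Consider the analytic map $F(\xi,\theta)=\iint\chi(x)K(x,y)\,d\nu(x)d\nu(y)$. Its derivative in $\xi$ at the origin is the covariance matrix of $\chi$, which is invertible. For $\xi=0$, the Taylor polynomial of order two of $\int K(x,y)\,d\nu(y)$ in $\theta$ is
\[
1+\frac{\theta^2}{2\beta}|x|^2-\frac{\theta^2}{2\beta}(|x|^2-1),
\]
which does not depend on $x$. Hence $F(0,\theta)=O(\theta^3)$. The implicit function theorem gives an analytic solution $\xi(\theta)=O(\theta^3)$ of $F=0$, which we use from now on.

Let $Z_\nu=\iint K\,d\nu\,d\nu$, define $Z_\gamma$ in the same way, and put $Q=Z_\nu^{-1}K\,\nu^{\otimes2}$. Its marginals are centered with variance $1$. Since $Q$ is exchangeable, $\int x\bar y\,dQ$ is real. So $\Cov(Q)=C_r$, where $r=\int\langle x,y\rangle\,dQ=\theta/\beta+O(\theta^2)$. Every small $r>0$ arises from a small $\theta>0$. Moreover,
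\begin{equation}\label{eq:HQ}
H(Q\,|\,\nu^{\otimes2})=\theta r-\log Z_\nu.
\end{equation}

\medskip
\noindent\textbf{Step 2: Comparison of the partition functions.} By the symmetry of $K$,
\[
Z_\nu-Z_\gamma=2\iint K\,d\tau\,d\gamma+\iint K\,d\tau\,d\tau.
\]
Write $v(x)=a(|x|^2-1)+\langle b,x\rangle$, so that $a=-\theta^2/(2\beta)+O(\theta^3)$ and $b=O(\theta^3)$. A Gaussian integration gives
\[
\int K(x,y)\,d\gamma(y)=c_\theta\exp\Big(v(x)+\frac{|\theta x+b|^2}{2(\beta-2a)}\Big)=c'_\theta\,e^{P(x)}.
\]
Here $c_\theta$ and $c_\theta'$ are bounded constants, and $P$ is a polynomial of degree at most two with coefficients $O(\theta^3)$. The measure $\tau$ annihilates $P^j$ whenever $2j<m$. Therefore $\iint K\,d\tau\,d\gamma=O(\theta^{3m/2})$.

On the other hand, for $\theta>0$,
\[
\iint K\,d\tau\,d\tau=\sum_{j\ge0}\frac{\theta^j}{j!}\Big|\int x^{\otimes j}e^{v(x)}d\tau(x)\Big|^2\ge\frac{\theta^m}{m!}\big(|\kappa|^2+o(1)\big).
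\]
It follows that $Z_\nu>Z_\gamma$ for all small $\theta>0$.

\medskip
\noindent\textbf{Step 3: Conclusion.} Let $\gamma_r$ be the image of $\gamma^{\otimes2}$ under $C_r^{1/2}$. Then $\int\log K\,d\gamma_r=\theta r$. By \eqref{eq:HQ}, Step 2 and \eqref{eq:DV},
\[
H(Q\,|\,\nu^{\otimes2})<\theta r-\log Z_\gamma\le H(\gamma_r\,|\,\gamma^{\otimes2})=-\frac\beta2\log(1-r^2).\qedhere
\]
\end{proof}

\section{Explicit rate functions}
\subsection{Proving Theorem \ref{thm:mixture}}
For Gaussian mixtures, the cheapest eigenbasis is the coordinate basis. Related extremal properties of Gaussian mixtures can be found in \cite{ENT}. Let $\theta_*=\beta/(2\|s\|_\infty)$. Then
\[
\Lambda(\theta)=\log\E(1-2\theta s/\beta)^{-\beta/2}\quad\text{for }\theta<\theta_*,
\]
and $\Lambda(\theta)=\infty$ for $\theta>\theta_*$. By monotone convergence, the supremum defining $\Lambda^*$ may be restricted to $\theta<\theta_*$.

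\begin{lemma}\label{lem:GT}
Let $\nu$ be as in Theorem \ref{thm:mixture}. If $A\in\mathcal H_k$ has eigenvalues $a_1,\dots,a_k<\theta_*$, then
\[
\log\int e^{x^*Ax}\,d\nu^{\otimes k}(x)\le\sum_{j=1}^k\Lambda(a_j).
\]
\end{lemma}

\begin{proof}
Let $(u_j)$ be an orthonormal eigenbasis of $A$. The matrix $c_{ij}=|e_i^*u_j|^2$ is doubly stochastic. Write $x_i=\sqrt{s_i}\,g_i$ and $D=\operatorname{diag}(\sqrt{s_i})$. Then
\[
\E[e^{x^*Ax}\,|\,D]=\det\big(\Id-\tfrac2\beta DAD\big)^{-\beta/2}.
\]
Suppose first that $D$ is invertible. All the numbers $s_i^{-1}-2a_j/\beta$ are positive. The Golden--Thompson inequality gives, for $t>0$,
\[
\Tr e^{-t(D^{-2}-2A/\beta)}\le\sum_{i,j}c_{ij}\,e^{-t(s_i^{-1}-2a_j/\beta)}.
\]
Insert this in the formula $\log z=\int_0^\infty(e^{-t}-e^{-tz})\,dt/t$. We obtain
\[
\log\det\big(D^{-2}-\tfrac2\beta A\big)\ge\sum_{i,j}c_{ij}\log\big(s_i^{-1}-\tfrac2\beta a_j\big).
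\]
Adding $\log\det D^2=\sum_{i,j}c_{ij}\log s_i$ gives
\[
\det\big(\Id-\tfrac2\beta DAD\big)\ge\prod_{i,j}\big(1-\tfrac2\beta s_ia_j\big)^{c_{ij}},
\]
and this extends to singular $D$ by continuity. By independence of the $s_i$, and H\"older's inequality for each $i$,
\[
\E e^{x^*Ax}\le\prod_i\E\prod_j\big(1-\tfrac2\beta s_ia_j\big)^{-\beta c_{ij}/2}\le\prod_{i,j}e^{c_{ij}\Lambda(a_j)}=e^{\sum_j\Lambda(a_j)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixture}]
By \eqref{eq:DV} and Lemma \ref{lem:GT}, $kh(Q)\ge\Tr(AS(Q))-\sum_j\Lambda(a_j)$. Take $A$ diagonal in an eigenbasis of $S(Q)$ and optimize its eigenvalues. This gives $h(Q)\ge\int\Lambda^*d\mu_{S(Q)}$. Since $\Lambda^*$ is nonnegative and lower semicontinuous, Lemma \ref{lem:I}(b) yields $I_\nu(\mu)\ge\int\Lambda^*d\mu$.

For the converse, let $e(t)$ be the infimum of $H(q\,|\,\nu)$ over laws $q$ on $\F$ that are invariant under $x\mapsto-x$ and have variance $t$. Then $I_\nu(\delta_t)\le e(t)$, and $e$ is convex. Its Legendre transform is $\Lambda$. Indeed, one inequality is \eqref{eq:DV}, and the other follows by taking $q$ proportional to $e^{\theta|x|^2}\mathbf 1_{|x|\le R}\,\nu$ and letting $R\to\infty$. So $\Lambda^*$ is the lower semicontinuous envelope of $e$. As $t\mapsto I_\nu(\delta_t)$ is lower semicontinuous, $I_\nu(\delta_t)\le\Lambda^*(t)$. Lemma \ref{lem:I}(a) completes the proof.
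\end{proof}

\subsection{Proving Theorem \ref{thm:sign}}
From now on $\beta=1$ and $\nu=\rb$. A random sign with mean $r$ has relative entropy
\[
\phi(r)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}.
\]
In particular, $z\mapsto\phi(\sqrt z)$ is increasing and convex. Define
\[
\psi(\ell)=\phi\big(\sqrt{1-e^{-\ell}}\,\big)\quad\text{for }0\le\ell\le\infty,\qquad\psi(\ell)=\ell/2\quad\text{for }\ell<0.
\]
For $\ell>0$ and $r^2=1-e^{-\ell}$, we have $\psi'(\ell)=\frac12-\sum_{j\ge1}r^{2j}/(4j^2-1)\ge0$. So $\psi$ is increasing and concave on $\R$, with $\psi(0)=0$ and $\psi(\infty)=\log2$. With $\omega$ as in \eqref{eq:J},
\begin{equation}\label{eq:psiphi}
\psi\big(\omega(1-r)+\omega(1+r)\big)=\phi(r).
\end{equation}
The main step is a bound on the entropy of a random sign vector in terms of its correlation spectrum.

\begin{proposition}\label{prop:cube}
Let $Q$ be a law on $\{-1,1\}^k$, and let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $S(Q)$. Then
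\begin{align}
H(Q\,|\,\rb^{\otimes k})&\ge\sum_{j=1}^k\psi\big(\omega(\lambda_j\wedge1)+\omega(\lambda_{k+1-j}\vee1)\big),\label{eq:cube1}\\
H(Q\,|\,\rb^{\otimes k})&\ge k\int\psi(-\log t)\,d\mu_Q(t).\label{eq:cube2}
\end{align}
\end{proposition}

\begin{proof}
Both sides are continuous in $Q$, so we may assume that $Q$ has full support. Let $\Sigma$ be either $S(Q)$ or $\Cov(Q)$. It is the Gram matrix in $L^2(Q)$ of the linearly independent vectors $y_i=x_i$, respectively $y_i=x_i-\E x_i$. Let $d_i\in(0,1]$ be the squared distance from $y_i$ to the span of $y_1,\dots,y_{i-1}$, and put $\ell_i=-\log d_i$.

Let $\xi_i=\E[x_i\,|\,x_1,\dots,x_{i-1}]$. Conditional expectation predicts at least as well as any affine function, so $1-\E\xi_i^2\le d_i$. The chain rule and Jensen's inequality give
\begin{equation}\label{eq:chain}
H(Q\,|\,\rb^{\otimes k})=\sum_i\E\phi(\xi_i)\ge\sum_i\phi\big(\sqrt{1-d_i}\,\big)=\sum_i\psi(\ell_i).
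\end{equation}

Let $E\subset\{1,\dots,k\}$ have $m$ elements, and let $\Sigma'$ be the principal submatrix indexed by its complement. We have $\det\Sigma=\prod_id_i$. Deleting vectors can only increase the distances, so $\det\Sigma'\ge\prod_{i\notin E}d_i$. Hence
\begin{equation}\label{eq:minor}
\sum_{i\in E}\ell_i\le\log\det\Sigma'-\log\det\Sigma,
\end{equation}
with equality when $m=k$. Let $(t_j)$ and $(t'_j)$ be the eigenvalues of $\Sigma$ and $\Sigma'$ in increasing order. By Cauchy's interlacing theorem, $t_j\le t_j'\le t_{j+m}$.

Take $\Sigma=\Cov(Q)$. The right side of \eqref{eq:minor} is at most $-\sum_{j\le m}\log t_j$. So $(\ell_i)$ is majorized by $(-\log t_j)$. Since $\psi$ is concave, \eqref{eq:chain} implies \eqref{eq:cube2}.

Now take $\Sigma=S(Q)$, so that $t_j=\lambda_j$. The diagonal entries of $\Sigma$ equal $1$. The right side of \eqref{eq:minor} is therefore $\Tr\omega(\Sigma)-\Tr\omega(\Sigma')$. The numbers
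\[
z_j=\omega(\lambda_j\wedge1)+\omega(\lambda_{k+1-j}\vee1)
\]
are nonincreasing in $j$, and their sum is $\Tr\omega(\Sigma)$. As $\omega$ decreases on $(0,1]$ and increases on $[1,\infty)$, interlacing gives
\[
\Tr\omega(\Sigma')\ge\sum_{j=1}^{k-m}\big(\omega(\lambda_{j+m}\wedge1)+\omega(\lambda_j\vee1)\big)=\sum_{j>m}z_j.
\]
Thus $\sum_{i\in E}\ell_i\le\sum_{j\le m}z_j$, with equality when $m=k$. So $(\ell_i)$ is majorized by $(z_j)$, and \eqref{eq:cube1} follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
(a) If $h(Q)<\infty$, then $Q$ is supported on the cube. In that case $h(Q)\le\log2$ and $m_1(\mu_Q)\le1$. The set $\{m_1\le1\}$ is closed, so $I_\rb=+\infty$ outside it.

Conversely, let $v_1,\dots,v_k$ be the columns of a Hadamard matrix, where $k$ is a power of two. Let $t_1,\dots,t_k\ge0$ have sum $k$. The law giving mass $t_j/(2k)$ to each of $\pm v_j$ has a covariance matrix with eigenvalues $t_j$. Such spectral measures are dense in $\{m_1\le1\}$, since any missing trace can be assigned to a single eigenvalue. Lower semicontinuity gives $I_\rb\le\log2$ on this set.

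(b) Let $\lambda(u)$, $0<u<1$, be the quantile function of $\mu$. Weak convergence implies almost everywhere convergence of quantile functions. By \eqref{eq:cube1}, Lemma \ref{lem:I}(b) and bounded convergence, every $\mu\in\M(\R_+)$ satisfies
\begin{equation}\label{eq:quantile}
I_\rb(\mu)\ge\int_0^1\psi\big(\omega(\lambda(u)\wedge1)+\omega(\lambda(1-u)\vee1)\big)\,du.
\end{equation}
If $\mu$ is symmetric about $1$, then by \eqref{eq:psiphi} the right side equals
\[
\int_0^{1/2}\phi(1-\lambda(u))\,du=\frac12\int\phi(t-1)\,d\mu(t)=\frac12\int t\log t\,d\mu(t).
\]
For the reverse inequality, a pair of centered signs with correlation $r$ has relative entropy $\phi(r)$ and covariance $C_r$, in the notation of \eqref{eq:pair}. So $I_\rb(\mu^{(r)})\le\phi(r)/2$, and Lemma \ref{lem:I}(a) applies.

(c) The function $t\mapsto\psi(-\log t)$ is continuous on $[0,\infty)$ and has logarithmic growth. Its integral is therefore weakly continuous on $\{m_1\le1\}$. On $[0,1]$ it equals $\phi(\sqrt{1-t})$. The lower bound on $I_\rb(\mu)$ follows from \eqref{eq:cube2} and Lemma \ref{lem:I}(b). A single sign with mean $\sqrt{1-t}$ has variance $t$, so $I_\rb(\delta_t)\le\phi(\sqrt{1-t})$. Lemma \ref{lem:I}(a) gives the upper bound.
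\end{proof}

\subsection{Proving Corollary \ref{cor:gap}}
\begin{proof}
\textbf{Upper bound.} The measures that give no mass to $(1-r,1+r)$ form a closed set. By Theorems \ref{thm:LDP} and \ref{thm:sign}(a), it suffices to show that $I_\rb(\mu)\ge\phi(r)/2$ for every such $\mu$ with $m_1(\mu)\le1$. Let $\alpha=\mu([0,1-r])$.

Suppose that $\alpha\ge1/2$. The function $\psi$ is subadditive on $\R_+$, and $\omega(1-r)\ge\omega(1+r)$. By \eqref{eq:psiphi}, $\psi(\omega(1-r))\ge\phi(r)/2$. So \eqref{eq:quantile} gives
\[
I_\rb(\mu)\ge(1-\alpha)\phi(r)+(2\alpha-1)\psi(\omega(1-r))\ge\phi(r)/2.
\]

Suppose that $\alpha<1/2$. For $u<\alpha$ we have $a(u):=1-\lambda(u)\ge r$ and $\lambda(1-u)\ge1+r$. Put $b=(a+r)/2$. Then
\[
\omega(1-a)-\omega(1-b)=\int_b^a\frac{z\,dz}{1-z}\ge\int_r^b\frac{z\,dz}{1+z}=\omega(1+b)-\omega(1+r).
\]
By \eqref{eq:psiphi}, the integrand in \eqref{eq:quantile} is at least $\phi(b)$. By convexity, $\phi(b)\ge\phi(r)\,b/r$. The condition $m_1(\mu)\le1$ gives $\int_0^\alpha a(u)\,du\ge(1-\alpha)r$. Hence
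\[
I_\rb(\mu)\ge\frac{\phi(r)}{2r}\int_0^\alpha(a(u)+r)\,du\ge\frac{\phi(r)}2.
\]

\medskip
\noindent\textbf{Lower bound.} Fix $r'\in(r,1)$. Let $Q_p$ be the law on $\{-1,1\}^p$ made of independent pairs of centered signs with correlation $r'$. If $p$ is odd, include one triple of equal centered signs. Then $h(Q_p)\to\phi(r')/2$, and the spectrum of $S(Q_p)$ lies in $\{0,1-r',1+r',3\}$.

These laws are sub-Gaussian uniformly in $p$. So $\|W-S(Q_p)\|\to0$ in probability when the columns are i.i.d.\ of law $Q_p$, and $W$ then has no eigenvalue in $(1-r,1+r)$ with probability tending to $1$. Apply \eqref{eq:change} and let $r'\downarrow r$.
\end{proof}

\appendix
\section{Standard tools}\label{app}

\noindent\textbf{Large deviations.} Suppose that a sequence of laws on a Polish space is exponentially tight. Suppose also that the upper and lower exponential rates of the balls around each point $x$ both tend to $-I(x)$ as the radius tends to $0$. Then the large deviation principle holds with good rate function $I$ \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.

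\medskip
\noindent\textbf{Relative entropy.} For probability measures $P,Q$ and a function $F\in L^1(Q)$,
\begin{equation}\label{eq:DV}
\int F\,dQ\le H(Q\,|\,P)+\log\int e^F\,dP.
\end{equation}
For an event $E$ with $Q(E)>0$,
\begin{equation}\label{eq:change}
\log P(E)\ge-\frac{H(Q\,|\,P)+\log2}{Q(E)}.
\end{equation}
If $Q$ is a law on a $k$-fold product space with marginals $Q_i$, then
\begin{equation}\label{eq:super}
H(Q\,|\,P^{\otimes k})\ge\sum_{i=1}^kH(Q_i\,|\,P).
\end{equation}
By Marton's inequality \cite{Mar}, on a product of Polish spaces there is a coupling of $x\sim Q$ and $y\sim P^{\otimes k}$ with
\begin{equation}\label{eq:marton}
\frac1k\sum_{i=1}^k\PP(x_i\ne y_i)\le\Big(\frac{H(Q\,|\,P^{\otimes k})}{2k}\Big)^{1/2}.
\end{equation}

\medskip
\noindent\textbf{Matrices.} For $A,B\in\mathcal H_k$, we have \cite[Appendix A]{BaiS}
\begin{equation}\label{eq:levy}
d(\mu_A,\mu_B)\le\frac1k\operatorname{rank}(A-B),\qquad d(\mu_A,\mu_B)^2\le\frac1k\|A-B\|_1.
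\end{equation}
The Golden--Thompson inequality is $\Tr e^{A+B}\le\Tr(e^Ae^B)$. If a real vector $(a_i)$ is majorized by $(b_i)$ and $\psi$ is concave, then $\sum_i\psi(a_i)\ge\sum_i\psi(b_i)$. Both facts are in \cite{Bha}. The real dimension of $\mathcal H_p$ is at most $p^2$. So by comparison of volumes, a $\rho$-separated subset $N$ of a ball of radius $R$, in any norm on $\mathcal H_p$, satisfies
\begin{equation}\label{eq:net}
|N|\le(1+2R/\rho)^{p^2}.
\end{equation}
Finally, suppose that the columns of $G$ are independent copies of a vector $x$ with $\sup_{|v|=1}\E e^{c|v^*x|^2}\le2$, for a fixed $c>0$. Then $\|W-\E W\|\to0$ in probability in the regime \eqref{eq:regime} \cite[Remark 5.40]{Ver}.

\medskip
\noindent\textbf{Concentration on compact groups.} In the Hilbert--Schmidt metric, $SO(p)$ and $SU(p)$ have Ricci curvature at least $(p-2)/4$. The Bakry--\'Emery criterion then gives absolute constants $c,C>0$ with the following property for large $p$ \cite[Section 4.4.2 and Appendix F]{AGZ}. Let $V$ be smooth with $\|\operatorname{Hess}V\|\le cp$, and let $F$ be $K$-Lipschitz. Under the probability measure proportional to $e^{V(U)}dU$,
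\begin{equation}\label{eq:BE}
\Var(F)\le\frac{CK^2}p,\qquad\PP(|F-\E F|>t)\le2e^{-cpt^2/K^2}.
\end{equation}

\end{document}
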